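\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hk}{\mathcal{H}_{k}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sq}{\square}

\title{Relating Distance and Kernel Statistics\\ Using Four-Point Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sejdinovic, Gretton,
Sriperumbudur and Fukumizu that, on semimetric spaces of negative type, the
energy distance is a maximum mean discrepancy and the distance covariance is a
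Hilbert--Schmidt independence criterion. All four quantities can be written
using alternating sums around a quadrilateral, and a semimetric and its kernel
have the same alternating sum, up to sign. The two sides of each identity are
therefore expectations of the same random variable. The proof uses no signed
measures or tensor products, and no term is integrated only to be discarded. It
gives the theorem under its original hypotheses, and it expresses the kernel
statistics through distances under half the original moments.
\end{abstract}

\section{Introduction}

Whether two samples share a distribution, and whether two variables are
independent, can both be tested by averaging a function over pairs of
observations. In statistics that function is usually a distance, which leads to
the energy distance \citep{SR04} and the distance covariance
\citep{SRB07,Lyons13}. In machine learning it is usually a positive definite
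kernel, which leads to the maximum mean discrepancy, or MMD \citep{Gretton12},
and the Hilbert--Schmidt independence criterion, or HSIC \citep{Gretton05}.

\citet[Theorems 11 and 12]{SGSF12} showed that the two approaches agree when the
kernel is built from a semimetric of negative type. Their proof for HSIC expands
three expectations into sixteen terms, of which thirteen cancel. The simplest
later proof known to us is that of \citet[Theorem 24]{SSGF13}. It writes both
statistics as double integrals against the signed measure $P_{XY}-P_XP_Y$,
expresses the distances through kernels, and discards eight of the nine
resulting integrals because this measure has zero marginals. The discarded
integrals must converge. For this, second moments are assumed, and a separate
proposition transfers moments from the semimetric to the kernel. A second short
route, for metrics and a centred definition of the distance covariance, goes
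through Hilbert space embeddings, barycentres and tensor products
\citep[Propositions 3.5 and 3.7]{Lyons13}.

In the proof given here, the cancellation happens before any integral is taken,
and in each space separately. A semimetric and its kernel add up to a function
of the form $g(z)+g(z')$, and the alternating sum of such a function around a
quadrilateral is zero. Once the statistics are written using these sums, their
integrands coincide.

The ingredients are not new. The four-point formula for distance covariance is
in \citet[Section 3.4]{BD14} and \citet[Definition 1.2]{Janson19}; Janson traces
it to \citet{Feuerverger93}. The formulas for MMD and HSIC can be found in
\citet{Gretton12} and \citet{Schrab25}. The closest antecedent is the appendix
of \citet{ZFGS18}, which, on the way to a null distribution, identifies the mean
of Lyons's six-point product of two such sums with a multiple of HSIC. Our
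contribution is to show that the four-point formula alone carries the
equivalence, including its forms under weak moment assumptions. The central
display of \citet{SSGF13} is already only a few lines long, so the saving over
that proof lies in what has to be justified, rather than in the length of the
display.

Section~\ref{sec:def} introduces kernels, semimetrics and four-point sums.
Section~\ref{sec:main} contains the two equivalences.
Section~\ref{sec:first} treats other kernels, and variables with only a first
moment. All proofs are in the Appendix, including those of the classical lemmas.

\section{Definitions and Notation}\label{sec:def}

In this section we recall the objects that appear in the theorems, and then
define the four-point sum. All spaces are measurable spaces, and semimetrics and
kernels are assumed to be jointly measurable.

\subsection{Kernels and Embeddings}

A \emph{kernel} on $\Z$ is a symmetric function $k:\Z\times\Z\to\mathbb{R}$ that
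is positive definite, meaning that $\sum_{i,j}\alpha_i\alpha_jk(z_i,z_j)\ge0$
for all finite families of points and real weights. By the Moore--Aronszajn
theorem \citep{Aronszajn50}, there is a Hilbert space $\Hk$ of functions on $\Z$
in which the $k(\cdot,z)$ have dense span and
$\langle f,k(\cdot,z)\rangle=f(z)$. We write $\M_k^\theta$ for the class of
probability measures $P$ with $\E_{Z\sim P}\,k^\theta(Z,Z)<\infty$, so that
$\M_k^1\subseteq\M_k^{1/2}$.

\begin{defn}
(\textbf{Embedding and MMD}) The embedding of a probability measure $P$ is the
element $\mu_k(P)\in\Hk$, if there is one, that represents the functional
$f\mapsto\E_{Z\sim P}f(Z)$. The MMD is
$\gamma_k(P,Q)=\|\mu_k(P)-\mu_k(Q)\|_{\Hk}$.
\end{defn}

The next formula is standard \citep[Lemma 6]{Gretton12}.

\begin{lem}\label{lem:mmd}
If $P,Q\in\M_k^{1/2}$, their embeddings exist, and
\begin{equation}\label{eq:mmd}
\gamma_k^2(P,Q)=\E k(Z,Z')+\E k(W,W')-2\,\E k(Z,W),
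\end{equation}
where $Z,Z'\sim P$ and $W,W'\sim Q$ are independent. The three expectations
converge absolutely.
\end{lem}

\subsection{Semimetrics and Distance Kernels}

\begin{defn}
(\textbf{Semimetric of negative type}) A semimetric on $\Z$ is a symmetric
function $\rho:\Z\times\Z\to[0,\infty)$ that vanishes exactly on the diagonal.
It has negative type if $\sum_{i,j}\alpha_i\alpha_j\rho(z_i,z_j)\le0$ for all
finite families of points and real weights with $\sum_i\alpha_i=0$.
\end{defn}

For such a $\rho$, fix a centre $z_0\in\Z$ and put
\begin{equation}\label{eq:krho}
k_\rho(z,z')=\rho(z,z_0)+\rho(z',z_0)-\rho(z,z').
\end{equation}
Placing the weights $1,1,-2$ at $z,z',z_0$ gives
\begin{equation}\label{eq:bound}
\rho(z,z')\le2\rho(z,z_0)+2\rho(z',z_0)=k_\rho(z,z)+k_\rho(z',z').
\end{equation}
This bound serves only to check that the distance statistics are defined. The
two parts of the following lemma are classical; see
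\citet[Lemma 2.1, p.~74]{BCR84} and \citet{Schur11}, respectively.

\begin{lem}\label{lem:pd}
If $\rho$ is a semimetric of negative type, then $k_\rho$ is a kernel. If $k_\X$
and $k_\Y$ are kernels on $\X$ and $\Y$, then $k_\X(x,x')k_\Y(y,y')$ is a kernel
on $\X\times\Y$.
\end{lem}

\subsection{Four-Point Sums}

\begin{defn}
(\textbf{Four-point sum}) For a symmetric function $a$ and points
$z_1,\dots,z_4$, write $a_{ij}=a(z_i,z_j)$ and
\[
\sq a=a_{12}-a_{23}+a_{34}-a_{41}.
\]
\end{defn}

The sum runs over the sides of a quadrilateral. Every vertex lies on one
positive and one negative side, so $\sq a=0$ whenever $a(z,z')=g(z)+g(z')$. By
\eqref{eq:krho}, the function $k_\rho+\rho$ has this form. Hence, at any four
points,
\begin{equation}\label{eq:key}
\sq k_\rho=-\sq\rho.
\end{equation}

\section{Distances and Covariances}\label{sec:main}

We now obtain both equivalences from \eqref{eq:key}. The standing assumption of
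\citet[Section 3.2]{SGSF12} is that the measures being compared lie in $\M_k^1$.
We include it in each statement.

\subsection{Energy Distance and MMD}

With $Z,Z',W,W'$ as in Lemma~\ref{lem:mmd}, the energy distance is
\[
D_{E,\rho}(P,Q)=2\,\E\rho(Z,W)-\E\rho(Z,Z')-\E\rho(W,W').
\]
Averaging \eqref{eq:key} over the quadrilateral $Z,Z',W,W'$ gives Theorem 11 of
\citet{SGSF12}; the proof is in Appendix~\ref{app:main}.

\begin{thm}\label{thm:energy}
Let $\rho$ be a semimetric of negative type on $\Z$, let $k=\frac12k_\rho$, and
let $P,Q\in\M_k^1$. Then $\gamma_k^2(P,Q)=\frac12D_{E,\rho}(P,Q)$, whichever
centre $z_0$ is used.
\end{thm}

\subsection{Distance Covariance and HSIC}

Let $(X_i,Y_i)$, $i=1,\dots,4$, be independent copies of $(X,Y)\sim P_{XY}$. For
symmetric measurable functions $a$ on $\X\times\X$ and $b$ on $\Y\times\Y$, we
evaluate $a_{ij}$ and $\sq a$ at the $X_i$, and $b_{ij}$ and $\sq b$ at the
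$Y_i$. Define
\begin{equation}\label{eq:T}
T(a,b)=\E[a_{12}b_{12}]+\E[a_{12}b_{34}]-2\,\E[a_{12}b_{23}],
\end{equation}
and say that $T(a,b)$ \emph{exists} if the three products are integrable. The
distance covariance, as defined by \citet[Section 3.1]{SGSF12}, is
\[
\V^2_{\rho_\X,\rho_\Y}(X,Y)=T(\rho_\X,\rho_\Y).
\]
The three terms of \eqref{eq:T} correspond to the three relative positions of
two sides of a quadrilateral: equal, opposite and adjacent. This gives the
four-point formula, which requires neither negative type nor positive
definiteness.

\begin{lem}\label{lem:four}
If $T(a,b)$ exists, then $\sq a\,\sq b$ is integrable and
$T(a,b)=\frac14\E[\sq a\,\sq b]$.
\end{lem}

Applying the lemma once to the kernels and once to the semimetrics gives Theorem
12 of \citet{SGSF12}. Both proofs are in Appendix~\ref{app:main}.

\begin{thm}\label{thm:dcov}
Let $\rho_\X$ and $\rho_\Y$ be semimetrics of negative type on $\X$ and $\Y$.
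Let $k_\X=k_{\rho_\X}$ and $k_\Y=k_{\rho_\Y}$, with arbitrary centres $x_0$ and
$y_0$. Then
\[
k\big((x,y),(x',y')\big)=k_\X(x,x')\,k_\Y(y,y')
\]
is a kernel on $\X\times\Y$. If $P_{XY},P_XP_Y\in\M_k^{1/2}$, then
\begin{equation}\label{eq:half}
\gamma_k^2(P_{XY},P_XP_Y)=\tfrac14\,\E[\sq\rho_\X\,\sq\rho_\Y].
\end{equation}
If $P_{XY},P_XP_Y\in\M_k^1$, then the distance covariance exists, and
\[
\gamma_k^2(P_{XY},P_XP_Y)=\V^2_{\rho_\X,\rho_\Y}(X,Y).
\]
\end{thm}

We remark that \eqref{eq:bound} would also extend the signed-measure proof of
\citet{SSGF13} to $\M_k^1$. It would not extend it to $\M_k^{1/2}$. For example,
let $X=Y$ be real, with the usual distance, and with $\E|X|<\infty=\E X^2$. Then
$T(\rho_\X,\rho_\Y)$ has the form $\infty-\infty$ and the double integral of the
distances is undefined, while \eqref{eq:half} still holds.

\section{First Moments and General Kernels}\label{sec:first}

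Two variants of Theorem~\ref{thm:dcov} are in use, and Lemma~\ref{lem:four}
gives both. \citet{SSGF13} allow any kernel $\ell$ that \emph{generates} $\rho$,
in the sense that
\[
\rho(z,z')=\ell(z,z)+\ell(z',z')-2\ell(z,z').
\]
One such kernel is $\frac12k_\rho$, and every such kernel satisfies
$\sq\rho=-2\,\sq\ell$. \citet{Lyons13} assumes only first moments of the
marginals, and defines distance covariance through the centred distance
\[
\tilde\rho_\X(x,x')=\rho_\X(x,x')-\E\rho_\X(x,X)-\E\rho_\X(x',X)+\E\rho_\X(X_1,X_2)
\]
and its analogue $\tilde\rho_\Y$. The following is proved in
Appendix~\ref{app:first}.

\begin{prop}\label{prop:first}
Let the kernels $\ell_\X,\ell_\Y$ generate the semimetrics of negative type
$\rho_\X,\rho_\Y$, and let $\ell$ be their product kernel. If
$\E\rho_\X(X,x_0)$ and $\E\rho_\Y(Y,y_0)$ are finite, then
\[
4\gamma_\ell^2(P_{XY},P_XP_Y)
=\tfrac14\,\E[\sq\rho_\X\,\sq\rho_\Y]
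=\E\big[\tilde\rho_\X(X_1,X_2)\,\tilde\rho_\Y(Y_1,Y_2)\big].
\]
This value equals $\V^2_{\rho_\X,\rho_\Y}(X,Y)$ whenever the latter exists.
\end{prop}

Under second moments, $\V^2_{\rho_\X,\rho_\Y}$ exists by \eqref{eq:bound} and
the Cauchy--Schwarz inequality, so the proposition contains
\citet[Theorem 24]{SSGF13}. Its second equality is a case of
\citet[Theorem 3.5]{Janson19}. Janson proves it by truncation and uniform
integrability, and notes that he knows no simple direct argument.
Lemma~\ref{lem:four} provides one.

\section{Conclusion}

The energy distance, the distance covariance, MMD and HSIC depend on the
underlying distances or kernels only through four-point sums. These sums ignore
terms of the form $g(z)+g(z')$, whether or not $g$ is integrable. Up to a
constant factor, such terms are all that changes when one passes from a
semimetric to a kernel, moves the centre, or centres at a distribution. The
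equivalence and its variants are thus instances of one pointwise identity.

\appendix
\section{Appendix}

\subsection{Proofs of the Equivalences}\label{app:main}

\begin{proof}
(\textbf{Theorem} \ref{thm:energy}) Take the four points to be $Z,Z',W,W'$. The
distances between them are integrable by \eqref{eq:bound}. By \eqref{eq:mmd} and
\eqref{eq:key},
\[
\gamma_k^2(P,Q)=\E\,\sq k=-\tfrac12\,\E\,\sq\rho=\tfrac12D_{E,\rho}(P,Q).\qedhere
\]
\end{proof}

\begin{proof}
(\textbf{Lemma} \ref{lem:four}) For sides $e,f\in\{12,23,34,41\}$, the product
$a_eb_f$ has the law of $a_{12}b_{12}$, $a_{12}b_{34}$ or $a_{12}b_{23}$,
according as $f$ is equal, opposite or adjacent to $e$. A side has the same sign
as the opposite side, and the two adjacent sides have the other sign. So each of
the four sides $e$ contributes exactly $T(a,b)$ to $\E[\sq a\,\sq b]$.
\end{proof}

\begin{proof}
(\textbf{Theorem} \ref{thm:dcov}) By Lemma~\ref{lem:pd}, $k$ is a kernel. For
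$P=P_{XY}$ and $Q=P_XP_Y$ in $\M_k^{1/2}$, the three terms of \eqref{eq:mmd}
are, in order, the three terms of $T(k_\X,k_\Y)$, which therefore exists. By
Lemma~\ref{lem:four} and \eqref{eq:key},
\[
\gamma_k^2(P_{XY},P_XP_Y)
=\tfrac14\,\E[\sq k_\X\,\sq k_\Y]
=\tfrac14\,\E[\sq\rho_\X\,\sq\rho_\Y].
\]
By Lemma~\ref{lem:four} again, this equals $T(\rho_\X,\rho_\Y)$ whenever the
latter exists. It does exist if $P_{XY},P_XP_Y\in\M_k^1$: by \eqref{eq:bound},
each of its three products is at most a sum of terms
$k\big((X_i,Y_j),(X_i,Y_j)\big)$, and $(X_i,Y_j)$ has law $P_{XY}$ or $P_XP_Y$.
\end{proof}

\subsection{Proofs of the Classical Lemmas}

\begin{proof}
(\textbf{Lemma} \ref{lem:mmd}) Each $f\in\Hk$ is measurable, being a pointwise
limit of linear combinations of the $k(\cdot,z)$, and it satisfies
$|f(z)|\le\|f\|\,k^{1/2}(z,z)$. So the Riesz representation theorem gives
$\mu_k(P)$ and $\mu_k(Q)$. The same bound gives
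$|k(z,w)|\le k^{1/2}(z,z)\,k^{1/2}(w,w)$, so $k(Z,W)$ is integrable. Since
$\mu_k(Q)(z)=\langle\mu_k(Q),k(\cdot,z)\rangle=\E k(z,W)$, Fubini's theorem yields
\[
\langle\mu_k(P),\mu_k(Q)\rangle=\E\,\mu_k(Q)(Z)=\E k(Z,W).
\]
The same holds for the pairs $(P,P)$ and $(Q,Q)$, and \eqref{eq:mmd} follows.
\end{proof}

\begin{proof}
(\textbf{Lemma} \ref{lem:pd}) Given weights $\alpha_1,\dots,\alpha_n$ at
$z_1,\dots,z_n$, place the weight $\alpha_0=-\sum_{i\ge1}\alpha_i$ at $z_0$.
Since $k_\rho(z_0,\cdot)=0$ and the weights now sum to zero,
\[
\sum_{i,j\ge1}\alpha_i\alpha_jk_\rho(z_i,z_j)
=\sum_{i,j\ge0}\alpha_i\alpha_jk_\rho(z_i,z_j)
=-\sum_{i,j\ge0}\alpha_i\alpha_j\rho(z_i,z_j)\ge0.
\]
For the product, factor the positive semidefinite matrix of $k_\X$ as
$k_\X(x_i,x_j)=\sum_ru_{ri}u_{rj}$. Then
\[
\sum_{i,j}\alpha_i\alpha_jk_\X(x_i,x_j)k_\Y(y_i,y_j)
=\sum_r\sum_{i,j}(\alpha_iu_{ri})(\alpha_ju_{rj})k_\Y(y_i,y_j)\ge0.\qedhere
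\]
\end{proof}

\subsection{The First Moment Case}\label{app:first}

This subsection is not needed for Theorems~\ref{thm:energy} and~\ref{thm:dcov}.

\begin{proof}
(\textbf{Proposition} \ref{prop:first}) Since
$\rho_\X(x,x_0)=\|\ell_\X(\cdot,x)-\ell_\X(\cdot,x_0)\|^2$, we have
$\ell_\X(x,x)\le2\rho_\X(x,x_0)+2\ell_\X(x_0,x_0)$. Thus
$\E\ell_\X(X,X)<\infty$, and likewise for $Y$. By the Cauchy--Schwarz
inequality, $P_{XY},P_XP_Y\in\M_\ell^{1/2}$. Lemmas~\ref{lem:mmd}
and~\ref{lem:four} now give
\[
4\gamma_\ell^2(P_{XY},P_XP_Y)=\E[\sq\ell_\X\,\sq\ell_\Y]
=\tfrac14\,\E[\sq\rho_\X\,\sq\rho_\Y],
\]
and this equals $T(\rho_\X,\rho_\Y)$ whenever the latter exists.

The expectations defining $\tilde\rho_\X$ are finite by \eqref{eq:bound}. Since
$\E\ell_\X^2(X_1,X_2)\le(\E\ell_\X(X,X))^2$, the variable
$\sq\rho_\X=-2\,\sq\ell_\X$ is square integrable, and hence so is
\[
\tilde\rho_\X(X_1,X_2)=\E[\sq\rho_\X\mid X_1,X_2].
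\]
The same holds for $Y$, so $T(\tilde\rho_\X,\tilde\rho_\Y)$ exists. Its second
and third terms vanish on integrating over $X_1$, because
$\E\tilde\rho_\X(X_1,x)=0$ for every $x$. Finally, $\tilde\rho_\X-\rho_\X$ has
the form $g(x)+g(x')$, so $\sq\tilde\rho_\X=\sq\rho_\X$, and likewise for $Y$. By
Lemma~\ref{lem:four},
\[
\E\big[\tilde\rho_\X(X_1,X_2)\,\tilde\rho_\Y(Y_1,Y_2)\big]
=T(\tilde\rho_\X,\tilde\rho_\Y)
=\tfrac14\,\E[\sq\rho_\X\,\sq\rho_\Y].\qedhere
\]
\end{proof}

\end{document}
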